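# Thresholds for Certified Sampling and Mixing in the Sherrington–Kirkpatrick Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give randomized polynomial-time verifiers certifying that simulated annealing samples from the Sherrington–Kirkpatrick model for $\beta<\beta_{\rm samp}\approx0.7825$, and that Glauber dynamics mixes rapidly for $\beta<\beta_{\rm mix}\approx0.7646$. They are sound outside a set of matrices of GOE probability $e^{-cN^2}$. The second can be made sound on every matrix in time $\exp(N^{1-c})$. Assuming hardness of detection in the negatively spiked Wishart model, both thresholds are sharp, so certifiable sampling does not extend to criticality.

## 1 Introduction

We study when an algorithm that samples from the Sherrington–Kirkpatrick (SK) model can know that it has succeeded. The model is
$$\mu_{\beta W}(x)\propto\exp\big(\tfrac\beta2x^\top Wx\big),\qquad x\in\{\pm1\}^N,$$
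where $W\sim\mathrm{GOE}(N)$ has off-diagonal variance $1/N$.

For $\beta<1$ and typical $W$, simulated annealing samples from this measure [DHMR26, HLY26], and Glauber dynamics has a spectral gap [Ope26]. These results give no way to check a particular $W$. Du, Huang, Mohanty and Rajaraman [DHMR26] therefore asked for the threshold $\beta_\star$ of *certifiable* sampling. They noted that earlier work covers $\beta<1/2$, and left open whether $\beta_\star=1$.

**Definition 1.1.** A *verifier* for a property of symmetric matrices is a randomized algorithm that outputs `yes` or `abstain`, and outputs `yes` with probability $1-o(1)$ on $W\sim\mathrm{GOE}(N)$. A matrix *fools* it if the matrix lacks the property but receives `yes` with probability above $2^{-N}$. The *error* of the verifier is the GOE probability of the set of matrices that fool it.

The question in [DHMR26] concerns verifiers that no matrix fools. Our hardness results cover these. Our polynomial-time verifiers have error $e^{-cN^2}$.

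Both thresholds come from one function. Let $\Lambda(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)$ and
$$\phi_\beta(u)=\beta u^2+\tfrac{\beta^2}4(1-u^2)^2-\Lambda(u).$$
Define
$$\beta_{\rm samp}=\sup\{\beta\le1:\phi_\beta\le\phi_\beta(0)\text{ on }[0,1]\}\approx0.7825,$$
$$\beta_{\rm mix}=\sup\{\beta\le1:\phi_\beta\text{ is nonincreasing on }[0,1]\}\approx0.7646.$$

Hardness rests on the following special case of a standard conjecture, which is supported by low-degree lower bounds [BKW20, BBK+21].

**Conjecture 1.2.** Fix $\varepsilon\in(0,1)$ and let $x\in\{\pm1\}^N$ be uniform and hidden. Given $\lceil(1-\varepsilon)N\rceil$ independent samples, no polynomial-time algorithm distinguishes $\mathcal N(0,I)$ from $\mathcal N(0,I-(1-\varepsilon^4)xx^\top/N)$ with probability $1-o(1)$. The *strong form* excludes time $\exp(N^{1-c})$ for every $c>0$.

Our main result is the following.

**Theorem 1.3 (Sampling).**

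(a) Let $\beta<\beta_{\rm samp}$. Run simulated annealing with $O(N)$ equally spaced inverse temperatures and $N^2$ Glauber steps at each. For some $c>0$, the property that its output is within total variation $e^{-cN}$ of $\mu_{\beta W}$ has a polynomial-time verifier of error at most $e^{-cN^2}$.

(b) Let $\beta_{\rm samp}<\beta<1$ and assume Conjecture 1.2. For some $C$ and every polynomial-time sampler, the property that its output is within total variation $1/3$ of $\mu_{\beta W}$ has no polynomial-time verifier of error at most $e^{-CN}$.

In particular, $\beta_\star\le\beta_{\rm samp}<1$ under the conjecture. For Glauber dynamics from a worst-case start, the threshold is lower. Write $\mathcal E_\mu(f)=\sum_j\mathbb E_\mu\operatorname{Var}(f\mid x_{-j})$.

**Theorem 1.4 (Mixing).**

(a) Let $\beta<\beta_{\rm mix}$. There are $C,c>0$ such that the Poincaré inequality $\operatorname{Var}(f)\le C\mathcal E(f)$ for $\mu_{\beta W}$ has a polynomial-time verifier of error at most $e^{-cN^2}$. It also has a verifier, running in time $\exp(N^{1-c})$, that no matrix fools.

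(b) Let $\beta_{\rm mix}<\beta<1$ and assume Conjecture 1.2. For some $C$, no polynomial bound on the mixing time of Glauber dynamics has a polynomial-time verifier of error at most $e^{-CN}$. Under the strong form, the same holds for time $\exp(N^{1-c})$.

The polynomial-time verifiers remain sound under corruptions whose size is a constant fraction of $\|W\|_F\approx\sqrt N$.

**Corollary 1.5.** For the verifiers in parts (a), with probability $1-o(1)$ over $W\sim\mathrm{GOE}(N)$, no matrix within Frobenius distance $c\sqrt N$ of $W$ fools them.

### 1.1 Technical overview

One can quietly plant a Boolean vector in the top eigenspace of $W$. The free energy at overlap $u$ with this vector is then $\phi_\beta(u)$. A metastable state appears at $\beta_{\rm mix}$ and takes over the measure at $\beta_{\rm samp}$. This gives the lower bounds.

For the verifiers, we bound the covariance along a localization path. A verifier cannot expect to exclude sparse planted vectors, so we want the Thouless–Anderson–Palmer (TAP) Hessian to be positive for reasons that involve only the eigenvalues of $W$. We therefore localize by *flattening the spectrum from the top down*. The mean then grows slowly enough to stay in a ball on which the TAP functional is convex for every choice of eigenvectors.

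The proof then has two steps. First, we show that the mean is within $o(\sqrt N)$ of the TAP minimizer. This is where the thresholds enter.

Second, we upgrade this coarse estimate to an $O(1)$ covariance bound. The covariance obeys an exact trickle-down equation. The inverse TAP Hessian obeys the same equation up to an error that is small when every site passes a simple test. The verifier runs this test along a simulated path, and a backward Grönwall argument compares the two matrices.

### 1.2 Related work

**Sampling from the SK model.** Spectral conditions give rapid mixing for $\beta<1/4$ [EKZ22], for $\beta$ up to about $0.295$ [AKV24], and for $\beta<1/2$ [Wan26]. These yield the certifiable samplers mentioned above. The results for $\beta<1/2+\varepsilon$ [BLO26] and for $\beta<1$ [DHMR26, HLY26, Ope26] use further properties of typical matrices and do not provide a verifier.

**Hardness of certification.** The quiet planting in Section 3 is due to Bandeira, Kunisky and Wein [BKW20], who applied it to the ground state. Kunisky [Kun24] used the same conjecture for hardness of sampling under a spectral width constraint.

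**Our techniques.** We use localization schemes [CE22, EKZ22, EM22] and their trickle-down equation [AKV24]. The inverse TAP Hessian serves as a covariance prediction in [DHMR26, DLSS26], and the TAP functional for a general spectrum goes back to [PP95].

Three ideas come from [Ope26]: starting an Onsager-corrected iteration at a Gibbs sample, controlling matrix words uniformly over diagonal factors, and reweighting by $f^2$ to obtain a true Poincaré inequality. Our iteration has the form of vector approximate message passing [RSF19]. Lemma 2.7(c) is a TAP upper bound in the spirit of [Bel22], proved using the decomposition of [Eld20] and the many-replica idea of [Sub18].

**Organization.** Section 2 describes the verifier and deduces parts (a) from three statements. Section 3 proves parts (b). Section 4 controls the mean, Section 5 controls the covariance, and Section 6 proves convexity. Appendix A contains the remaining probabilistic estimates.

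### 1.3 Future directions

We do not obtain a polynomial-time verifier that no matrix fools. It remains open whether one exists for all $\beta<\beta_{\rm samp}$.

## 2 Preliminaries

### 2.1 Notation

We write $\operatorname{tr}=\frac1N\operatorname{Tr}$. Scalar functions act entrywise on vectors and spectrally on symmetric matrices. Algorithms use real arithmetic.

Outside Section 3, fix $\bar\beta<\beta_{\rm samp}$. The *mixing case* is $\bar\beta<\beta_{\rm mix}$. Estimates are uniform in $\beta\in[0,\bar\beta]$ and $t\in[0,5]$. The constants $C,c$ may change from line to line.

### 2.2 Simulated annealing and the planted model

**Lemma 2.1** ([HMRW24, Theorem 4.13], in the form used in [DHMR26]). Let $\|W\|\le3$, and let $0=\beta_0<\dots<\beta_n$ have gaps at most $c/N$ for a small absolute $c$. Suppose each $\mu_{\beta_iW}$ satisfies $\operatorname{Var}(f)\le K\mathcal E(f)+\delta\|f\|_\infty^2$ for all $f$. Then annealing from the uniform distribution, with $s$ steps per temperature, has total variation error $O\big(n(e^{-s/2KN}+\sqrt\delta)\big)$.

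Put $M=\lambda_{\max}(W)-W\succeq0$. Its limiting spectral law is
$$\rho(d\lambda)=\tfrac1{2\pi}\sqrt{\lambda(4-\lambda)}\,d\lambda,\qquad \alpha(t):=\rho([0,t])\le\tfrac2{3\pi}t^{3/2}.$$

**Fact 2.2.** Let $\beta<1$, $W\sim\mathrm{GOE}(N)$ and $x\sim\mu_{\beta W}$.

1. In probability, $\frac1N\log\big(2^{-N}\sum_\sigma e^{\beta\sigma^\top W\sigma/2}\big)\to\beta^2/4$.
2. The law of $(W,x)$ is mutually contiguous with the *planted* law, in which $x$ is uniform and $W-\beta xx^\top/N$ is an independent GOE matrix.
3. The spectral measure of $M$ at $x/\sqrt N$ converges in probability to $\rho(d\lambda)/((1-\beta)^2+\beta\lambda)$.

For the first two statements, see [ALR87] and [DHMR26, Section 2]. The third follows from the second by the Sherman–Morrison formula.

### 2.3 Stochastic localization

Define
$$M_t=\beta(M-t)_+,\qquad B_t=\beta\,\mathbf 1\{M<t\},\qquad A_t=\int_0^tB_s\,ds=\beta(t-M)_+,$$
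$$u(t,y)=\log\Big(2^{-N}\sum_x e^{-\frac12x^\top M_tx+\langle y,x\rangle}\Big).$$
Let $\mu_{t,y}$ be the corresponding Gibbs measure, with mean $m(t,y)$ and covariance $\Sigma(t,y)$. Then $\mu_{0,0}=\mu_{\beta W}$, and $\mu_{5,y}$ is a product measure when $\|M\|\le5$.

Draw $x\sim\mu_{\beta W}$ and observe $y_t=A_tx+\int_0^tB_s^{1/2}dZ'_s$, for an independent Brownian motion $Z'$. The posterior is $\mu_t=\mu_{t,y_t}$. For a Brownian motion $Z$, the filtering equations [CE22, EM22] read
$$dy_t=B_t\,m(t,y_t)\,dt+B_t^{1/2}dZ_t,\qquad d\mu_t(f)=\operatorname{Cov}_{\mu_t}(f,x)^\top B_t^{1/2}dZ_t.\tag{1}$$
Thus $dm=\Sigma B_t^{1/2}dZ$, and $\Sigma$ has drift $-\Sigma B_t\Sigma$. The law of total variance gives $\mathbb E\,\mathcal E_{\mu_t}(f)\le\mathcal E_{\mu_0}(f)$.

For $v\in(0,1]$, define $\kappa_t(v)>0$ and $\omega_t(v)$ by
$$\int\frac{\rho(d\lambda)}{\kappa_t(v)+\beta(\lambda-t)_+}=v,\qquad\omega_t(v)=\kappa_t(v)-\frac1v.$$
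Section 6 shows that $\omega_t$ is analytic and bounded on a fixed neighborhood of $[0,1]$. For $m\in[-1,1]^N$, write $q=\|m\|^2/N$, $v=1-q$ and $D=\operatorname{diag}(1-m_j^2)$. The TAP functional is
$$\Gamma_t(m)=\sum_j\Lambda(m_j)+\tfrac12m^\top M_tm-\tfrac N2\int_0^v\omega_t,$$
with derivatives
$$\nabla\Gamma_t=\operatorname{arctanh}m+M_tm+\omega_t(v)m,\qquad\nabla^2\Gamma_t=D^{-1}+M_t+\omega_t(v)-\tfrac2N\omega_t'(v)mm^\top.$$

Put $\bar q_t=0.055+t$ and $\mathcal K_t=\{m\in[-1,1]^N:q\le\bar q_t\}$. Let $\hat u(t,y)$ be the maximum of $\langle y,m\rangle-\Gamma_t(m)$ over $\mathcal K_t$, and let $\hat m(t,y)$ be the maximizer. Set $\hat\Sigma(t,m)=(\nabla^2\Gamma_t(m))^{-1}$. Finally, let
$$r(t)^2=0.0665\,t^{5/2}+0.17\,t^3,\qquad\mathbb B_t(s)=\{y:\|y\|\le(r(t)+s\varepsilon_0)\sqrt N\}.$$

**Lemma 2.3.** There is $\varepsilon_0>0$ such that the following hold for every symmetric $W$.

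(a) On $\mathcal K_t$, we have $1+\omega_t(v)\ge0.013$ and $\nabla^2\Gamma_t\succeq10^{-3}$. In particular, $\hat m(t,\cdot)$ is $1000$-Lipschitz.

(b) If $y\in\mathbb B_t(4)$, then $\hat m(t,y)$ is the maximizer over the whole cube, has $q\le\bar q_t-\varepsilon_0$, and solves $\nabla\Gamma_t=y$.

(c) In the mixing case, $\nabla\Gamma_t(m)\in\mathbb B_t(4)$ implies $m\in\mathcal K_t$.

The *TAP process* is the solution of $d\hat y_t=B_t\,\hat m(t,\hat y_t)\,dt+B_t^{1/2}dZ_t$.

### 2.4 The verifier

For $m\in\mathcal K_t$, put
$$\Delta=-M_t-\omega_t(v),\quad G=(D^{-1}-\Delta)^{-1},\quad T=I+\Delta G=(I-\Delta D)^{-1},\quad X=T\Delta.$$
By Lemma 2.3(a), these matrices have bounded norm when $\|W\|\le3$. They satisfy $G=DT$ and $T=I+XD$, and $X$ is symmetric.

Given a constant $R$, the *anomaly* of site $j$ at $(t,m)$ is
$$\mathsf a_j=\operatorname{dist}\Big(Xe_j,\big[-\tfrac R{\sqrt N},\tfrac R{\sqrt N}\big]^N\Big)+\sup_\varphi\big|(T\varphi(M)T^\top)_{jj}-\operatorname{tr}(T\varphi(M)T^\top)\big|+\frac{|(Tm)_j|}{\sqrt N}.$$
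The distance is Euclidean. The supremum is over $1$-Lipschitz functions $\varphi$ bounded by $1$, so it is a linear program.

A *trial* simulates the TAP process on $[0,5]$ from $0$, by an Euler scheme of mesh $1/N$. It succeeds if at every grid time $\hat y_t\in\mathbb B_t(1)$ and all anomalies at $\hat m(t,\hat y_t)$ are at most $\eta$. A trial takes polynomial time, since $\hat m$ solves a strongly convex program.

**Definition 2.4.** A matrix $W$ is *$k$-regular* if:

- **(R1)** its ordered eigenvalues are within $1/k$ of the corresponding semicircle quantiles;
- **(R2)** for $\ell\le k$ and all diagonal $D_i$ with $\|D_i\|\le1$, the value $\operatorname{tr}(D_1W\cdots D_\ell W)$ is within $1/k$ of its GOE expectation.

It satisfies **(U$_\varepsilon$)** if $u(t,y)\le\max_{m\in[-1,1]^N}\{\langle y,m\rangle-\Gamma_t(m)\}+\varepsilon N$ for all $\beta\le\bar\beta$, $t$ and $y$.

**Proposition 2.5 (Soundness).** There are $\eta,C>0$ such that, for every $R$, there are $k,\varepsilon,c>0$ with the following property for large $N$. Let $W$ be $k$-regular, and suppose a trial at $\beta$ succeeds with probability at least $0.9$.

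(a) If (U$_\varepsilon$) holds, then $\mu_{\beta W}$ satisfies $\operatorname{Var}(f)\le C\mathcal E(f)+e^{-cN}\|f\|_\infty^2$.

(b) In the mixing case, $\mu_{\beta W}$ satisfies $\operatorname{Var}(f)\le C\mathcal E(f)$.

**Proposition 2.6 (Completeness).** For every $\eta>0$ there is $R$ such that, with probability $1-o(1)$ over $W\sim\mathrm{GOE}(N)$, a trial succeeds with probability at least $0.99$ at every $\beta\le\bar\beta$.

**Lemma 2.7.** Fix $\varepsilon>0$ and a large enough $k$, and let $W\sim\mathrm{GOE}(N)$.

(a) The probability that (R1) holds and (R2) fails is at most $e^{-cN^2}$.

(b) A deterministic test, running in time $\exp(N^{1-c})$, accepts only matrices satisfying (R2) and accepts $W$ with probability $1-o(1)$.

(c) The probability that (R1) holds and (U$_\varepsilon$) fails is at most $e^{-cN^2}$.

*Proof of Theorems 1.3(a) and 1.4(a).* Choose $\eta$, $R$, $\varepsilon$, $k$ in this order. The verifier abstains if $N$ is too small or (R1) fails. Otherwise it runs $N^2$ trials at each inverse temperature in use, and outputs `yes` if at least 95% succeed at each one.

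By Proposition 2.6, it accepts a GOE matrix with high probability. If some success probability is below $0.9$, it accepts with probability at most $2^{-N}$. By Proposition 2.5 and Lemma 2.1, a fooling matrix must therefore satisfy (R1) and violate (R2) or (U$_\varepsilon$). Lemma 2.7 bounds the error.

In the mixing case only (R2) is needed, so adding the test of Lemma 2.7(b) leaves no fooling matrix. ∎

## 3 Warmup: Quietly planting a state

We prove Theorems 1.3(b) and 1.4(b). Here $o_\varepsilon(1)$ tends to zero as $N\to\infty$ and then $\varepsilon\to0$.

Let the $n$ samples of Conjecture 1.2 be the rows of $Y$, and let $P$ be the projection onto $\ker Y$. Draw a GOE spectrum. Assign its lowest $n$ eigenvalues to a uniformly random orthonormal basis of the row space, and the rest to one of $\ker Y$. Call the result $W$.

In the unspiked case, $W\sim\mathrm{GOE}(N)$. In the spiked case, the law of $W$ has density at most $\varepsilon^{-2N}$ relative to GOE. So for large $C$, with high probability $W$ does not fool a given verifier of error at most $e^{-CN}$.

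**Lemma 3.1.** In the spiked case, with high probability and for every attainable $u$,
$$\frac1N\log\Big(2^{-N}\sum_{\sigma:\langle\sigma,x\rangle=uN}e^{\frac\beta2\sigma^\top W\sigma}\Big)=\phi_\beta(u)+o_\varepsilon(1).$$

*Proof.* Let $\Pi$ project onto $x^\perp$. We have $\|Yx\|\le(1+o(1))\varepsilon^2N$. The least singular value of $Y$ is at least that of the Gaussian matrix $Y\Pi$, which is at least $(\varepsilon/2-o(1))\sqrt N$. Hence $\|x-Px\|\le3\varepsilon\sqrt N$, and so $\|Wx-2x\|=o_\varepsilon(1)\sqrt N$.

Given $x$, the compression of $W$ to $x^\perp$ is orthogonally invariant. By interlacing, its eigenvalues are within $o(1)$ of the semicircle quantiles. We may therefore couple it with a GOE matrix $W'$, independent of $x$, so that
$$\|W-2xx^\top/N-\Pi W'\Pi\|=o_\varepsilon(1).$$

Let $S_u$ be the average of $\exp(\frac\beta2\sigma^\top\Pi W'\Pi\sigma)$ over the slice $\langle\sigma,x\rangle=uN$. Then $\mathbb ES_u=e^{N\beta^2(1-u^2)^2/4}$. For independent uniform $\sigma,\sigma'$ in the slice,
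$$\frac{\mathbb ES_u^2}{(\mathbb ES_u)^2}=\mathbb E\exp\Big(\frac{\beta^2}{2N}\langle\sigma,\Pi\sigma'\rangle^2\Big)\le\frac{N+1}{\sqrt{1-\beta^2}}.$$
Indeed, the slice has mass at least $1/(N+1)$ under the product measure with mean $ux$. Under that measure, $\langle\sigma,\Pi\sigma'\rangle$ is centered and subgaussian with variance proxy $N$.

The Paley–Zygmund inequality and Gaussian concentration now give $\log S_u=\log\mathbb ES_u+o(N)$ for all $u$. Stirling's formula completes the proof. ∎

*Mixing.* If $\beta>\beta_{\rm mix}$, choose $0<u_1<u_2$ with $\phi_\beta(u_1)<\phi_\beta(u_2)$, and take $\varepsilon$ small. The set $\{\langle\sigma,x\rangle>u_1N\}$ has mass at most $1/2$ by symmetry. By Lemma 3.1, its boundary carries an exponentially small fraction of that mass. Mixing is thus exponentially slow in the spiked case, so a verifier abstains there with high probability. This distinguishes the two cases.

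*Sampling.* If $\beta>\beta_{\rm samp}$, Lemma 3.1 gives $u_0>0$, independent of small $\varepsilon$, such that Gibbs samples in the spiked case have $|\langle\sigma,x\rangle|\ge u_0N$ with high probability. They then satisfy $\|P\sigma\|\ge u_0\sqrt N/2$. In the unspiked case, Fact 2.2 gives $\|P\sigma\|=o_\varepsilon(1)\sqrt N$.

Run the verifier, and run the sampler $N$ times. Answer "unspiked" if the verifier accepts and most outputs have $\|P\sigma\|<u_0\sqrt N/2$. This is correct with high probability in both cases. ∎

## 4 The mean along the localization path

In Sections 4 and 5, $W$ is $k$-regular unless stated otherwise. The symbol $o(1)$ denotes a quantity tending to zero as $N\to\infty$ and then $k\to\infty$, uniformly in $W$.

### 4.1 Freeness and the TAP functional

A *letter* is either *diagonal*, meaning a bounded diagonal matrix, or *spectral*, meaning $\varphi(M)$ for $\varphi$ in a fixed bounded equicontinuous family. It is *centered* if its normalized trace is $o(1)$. A *reduced word* is a nonempty product of centered letters of alternating types.

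GOE matrices are asymptotically free from deterministic bounded matrices [AGZ10, Section 5.4]. By (R2) and polynomial approximation, $\operatorname{tr}w=o(1)$ for every reduced word $w$ of bounded length, uniformly in its diagonal letters. As usual in free probability, it follows that $\operatorname{tr}(w'w^\top)=o(1)$ for reduced words that differ in length or in the type of their first letter. Expanding products into reduced words gives the rule we use most:

**(F)** Let $w$ be reduced, let $w'$ be any product of fewer letters, and let $e$ be any letter whose type differs from that of the first letter of $w$. Then $\operatorname{tr}(ew'w^\top)=o(1)$.

When $w$ starts with a spectral letter, taking $e$ to be a sign matrix shows that the diagonal of $w'w^\top$ is $o(1)$ in mean square.

**Lemma 4.1.** Uniformly over $m\in\mathcal K_t$, spectral letters $P$ and diagonal letters $d$,
$$\operatorname{tr}(PG)=\operatorname{tr}\big(P(\kappa_t(v)+M_t)^{-1}\big)+o(1),\qquad\operatorname{tr}(dX)=o(1),$$
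$$\operatorname{tr}(d\,TPT^\top)=\operatorname{tr}(d)\operatorname{tr}(TPT^\top)+o(1).$$
These remain true if $D$ is moved by a real diagonal matrix of small constant norm, with $v=\operatorname{tr}D$.

*Proof.* Let $\mathring D=D-v$, and let the subscript $0$ denote evaluation at $D=vI$. Then $G_0=(\kappa_t+M_t)^{-1}$, and $X_0$ is a centered spectral letter by the definition of $\kappa_t$. The resolvent identities are
$$X=X_0+X_0\mathring DX,\qquad T=(I+X\mathring D)T_0,\qquad G=G_0+T_0\mathring DT.$$
Replace $\mathring D$ by $s\mathring D$ and expand in $s$. By freeness, each Taylor coefficient of each of the three errors is $o(1)$. For the third error, first split $T_0PT_0$ into a scalar and a centered letter.

The matrices are bounded for $s\in[0,1]$ by Lemma 2.3(a). By Neumann series, they are bounded and analytic on a fixed complex neighborhood of $[0,1]$, also after a small change of $D$. Vitali's theorem gives the claims at $s=1$. ∎

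Define
$$V(t,m)=\tfrac12\operatorname{Tr}(B_t\hat\Sigma)-\frac{N\beta\alpha(t)}{2\kappa_t(v)},$$
and let $V_0$ be the same expression with $G$ in place of $\hat\Sigma$. Approximating $B_t$ by spectral letters in Lemma 4.1 gives $V_0=o(N)$. Since $\hat\Sigma-G$ is bounded and has rank at most one, $V=o(N)$ on $\mathcal K_t$.

Differentiating in $v$ verifies that
$$\int_0^v\omega_t=v\omega_t(v)-\int\log\big(v\kappa_t(v)+v\beta(\lambda-t)_+\big)\rho(d\lambda).\tag{2}$$
The $t$-derivative of the right side is $\beta(v-\alpha/\kappa_t)$. Also $\partial_tM_t=B_t-\beta$, except at finitely many times. Hence
$$\partial_t\Gamma_t=\tfrac12m^\top B_tm+\tfrac12\operatorname{Tr}(B_t\hat\Sigma)-\tfrac{\beta N}2-V.\tag{3}$$

On $\mathbb B_t(4)$ we have $\partial_t\hat u=-\partial_t\Gamma_t$, $\nabla\hat u=\hat m$ and $\nabla^2\hat u=\hat\Sigma$. The true free energy satisfies $-\partial_tu=\frac12m^\top B_tm+\frac12\operatorname{Tr}(B_t\Sigma)-\frac{\beta N}2$. By Itô's formula, inside these balls $u-\hat u$ has drift
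$$-V(t,\hat m)\pm\tfrac12\|B_t^{1/2}(m-\hat m)\|^2.\tag{4}$$
The sign is $+$ along localization and $-$ along the TAP process. Moreover, $u-\hat u$ is $O(N)$ on these balls and vanishes at $t=5$.

### 4.2 Nearly stationary measures in the mixing case

**Lemma 4.2.** In the mixing case, let $y\in\mathbb B_t(3)$, and let $\nu=f^2\mu_{t,y}$ be a probability measure with $\mathcal E_{\mu_{t,y}}(f)\le N/k$. Then $\|\mathbb E_\nu x-\hat m(t,y)\|=o(\sqrt N)$.

*Proof.* We run an iteration from a sample of $\nu$. It preserves the mean and approaches a solution of $\nabla\Gamma_t=y$. Fix the number of rounds $n_0$, and write $\approx$ for equality up to $o(1)$.

*Step 1: integration by parts.* Let $L=5-M_t$, so that $1\preceq L\preceq5$. Put $h=y+Lx+L^{1/2}z$ with $z$ standard Gaussian. When $x\sim\mu_{t,y}$, the law of $x$ given $h$ is a product measure with mean $\tanh h$. The density $p$ of $h$ then satisfies
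$$-\nabla\log p=S:=L^{-1}(h-y)-\tanh h.$$

When $x\sim\nu$, the density of $h$ is $pF$, where $F(h)=\mathbb E_{\mu_{t,y}}[f^2\mid h]$, and $\mathbb E_\nu[x\mid h]=\tanh h+\nabla\log F$. For a product measure, Cauchy–Schwarz gives $\|\operatorname{Cov}(f^2,x)\|^2\le4\,\mathbb Ef^2\,\mathcal E(f)$. Hence
$$\mathbb E_\nu\|\nabla\log F\|^2\le4N/k.$$
It therefore suffices to compare $\mathbb E\tanh h$ with $\hat m$.

Each round below involves two bounded scalar statistics that are $O(N^{-1/2})$-Lipschitz in $h$. Observe each in additive Gaussian noise of standard deviation $N^{-1/4}$, and define the later rounds using the observed values. Halt if a parameter leaves the range established below.

Condition on all these observations. This adds a term of mean square $o(1)$ to the score of $h$. So, for all but an $o(1)$ fraction of the observations, the conditional law has three properties:

- its score relative to $p$ has mean square $o(N)$;
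- $\mathbb E\|h\|^2\le CN$;
- each statistic is within $o(1)$ of its observed value in $L^2$.

Fix such a conditional law. We may average over the observations at the end.

For vector fields, write $(U,U')=\frac1N\mathbb E\langle U(h),U'(h)\rangle$ and $|U|^2=(U,U)$. Say that a field $\zeta$ has *kernel* $\mathcal T(h)$ if
$$(\zeta,U)\approx\mathbb E\operatorname{tr}(\mathcal T\,\nabla U^\top)$$
uniformly over $C^1$ fields with $\mathbb E(\|U\|^2+\|\nabla U\|_F^2)=O(N)$. Integration by parts shows that $S$ has kernel $I$. If $\zeta$ has kernel $\mathcal T$ and $P$ is a spectral letter, then $P\zeta$ has kernel $P\mathcal T$.

*Step 2: the invariant.* Round $n$ starts with a Lipschitz field $a(h)$ and a scalar $\sigma\in[c,C]$ such that:

- $\nabla a$ is a reduced word of length $2n-1$ starting with a spectral letter;
- $S_n:=(h-a)/\sigma-\tanh h$ has kernel $I+\mathcal N$, where $\mathcal N$ is a sum of reduced words of length at most $2n-2$ starting with spectral letters.

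For $n=1$, take $\sigma=1/\operatorname{tr}L^{-1}$ and $a=h-\sigma L^{-1}(h-y)$. Then $S_1=S$ and $\mathcal N=0$.

*Step 3: the coordinatewise update.* Put $\bar h=a+\sigma\tanh a$ and, coordinatewise,
$$\gamma(h,a)=\sigma+\frac{\sigma^2}2\int_{-1}^1\frac{e^{s(h-a)+\sigma(1-s^2)/2}}{\cosh h\,\cosh a}\,ds.$$
This is the Stein kernel of the density proportional to $\cosh(h)e^{-(h-a)^2/2\sigma}$, so $\gamma S_n-\partial_h\gamma=h-\bar h$. Both $\gamma$ and its first derivatives are bounded. We also regard $\gamma$ as a diagonal matrix. The two statistics of this round are $\operatorname{tr}\gamma$ and the average of $\operatorname{sech}^2a_j$. Let $v$ be the observed value of the latter, clipped to $[0,1]$.

Test $S_n$ against $\gamma U$. By (F), the diagonals of $\mathcal N$ and $(I+\mathcal N)\nabla a^\top$ are negligible, so the derivative of $\gamma$ contributes only $(\partial_h\gamma,U)$. Hence $h-\bar h$ has kernel $\gamma(I+\mathcal N)$.

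By (F), both $S_n$ and $h-\bar h$ are orthogonal, up to $o(1)$, to $a$, to $\tanh a$ and to constant fields. The same is then true of
$$\zeta:=\tanh h-\tanh a=(h-\bar h)/\sigma-S_n.$$
In particular,
$$\|\mathbb E\tanh h-\mathbb E\tanh a\|=o(\sqrt N).\tag{5}$$
Orthogonality also gives $|a|\le|\bar h|\le|h|+o(1)$, which forces $v\ge c$.

Further, $(S_n,h-\bar h)\approx1$, $(S_n,\zeta)\approx1-|\tanh h|^2$ and $|\zeta|^2\approx|\tanh h|^2-|\tanh a|^2$. Since $h-\bar h=\sigma(S_n+\zeta)$, we obtain
$$\mathbb E\operatorname{tr}\gamma\approx|h-\bar h|^2\approx\chi:=\sigma+\sigma^2v.$$

Set $\theta=\sigma+1/v$, $H=L^{-1}-1/\theta$ and $b=\bar h/\chi-a/\sigma$. Then $\nabla b=\frac\sigma\chi\operatorname{diag}(\operatorname{sech}^2a-v)\nabla a$ is a reduced word of length $2n$ starting with a diagonal letter. The field
$$\Phi:=(h-\bar h)/\chi-S_n+S=Hh-b-L^{-1}y$$
has kernel $\mathcal T=I+(\gamma/\chi-1)(I+\mathcal N)$. Here $\mathcal T-I$ is a sum of reduced words of length at most $2n-1$ starting with diagonal letters.

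*Step 4: positivity of $H$.* For a spectral letter $P$, rule (F) gives
$$|P\Phi|^2\approx\operatorname{tr}(P^2H),\qquad(P\Phi,L^{-1}(h-y))\approx\operatorname{tr}(PL^{-1}),\qquad(S,P\Phi)\approx\operatorname{tr}(PH).$$
Thus $(P\Phi,\tanh h)\approx\operatorname{tr}(P)/\theta$. By Cauchy–Schwarz,
$$\operatorname{tr}(P)^2/\theta^2\le\operatorname{tr}(P^2H)+o(1).$$

Since $\int\rho(d\lambda)/(\beta\lambda)=1/\beta>1.27$, there is $c_1>0$ with $\operatorname{tr}(c_1+M_t)^{-1}\ge1.25-o(1)$. Suppose $\theta\le\theta_1:=5+c_1$, and take
$$P=(L^{-1}-1/\theta_1)^{-1}=\theta_1^2(c_1+M_t)^{-1}-\theta_1.$$
Then $H\preceq P^{-1}$, so $\operatorname{tr}P\le\theta_1^2+o(1)$. This means $\operatorname{tr}(c_1+M_t)^{-1}\le1.2+o(1)$, a contradiction. Hence $\theta>5+c_1$ and $H\succeq c$.

*Step 5: the spectral update.* Put $\tilde h=H^{-1}(b+L^{-1}y)$, $\tilde\chi=\operatorname{tr}H^{-1}$ and $P=H^{-1}/\tilde\chi-I$. The next round uses
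$$1/\sigma'=1/\tilde\chi+1/\theta,\qquad a'=\sigma'(\tilde h/\tilde\chi-b).$$
Then $\nabla a'=\sigma'P\nabla b$, and $S_{n+1}=S+P\Phi$ has kernel $I+P\mathcal T$. This restores the invariant, with bounds on $\sigma'$ that do not depend on $n$.

*Step 6: convergence.* The field $h-\tilde h=H^{-1}\Phi$ has kernel $H^{-1}\mathcal T$. With primes denoting the next round, (F) gives
$$(h-\bar h,h-\tilde h)\approx\chi,\qquad|h-\tilde h|^2\approx(h-\tilde h,h-\bar h')\approx\tilde\chi.$$
Therefore $|\bar h-\tilde h|^2\approx\tilde\chi-\chi$ and $|\bar h'-\tilde h|^2\approx\chi'-\tilde\chi$. The bounded sequence $\chi,\tilde\chi,\chi',\dots$ is thus nondecreasing up to $o(1)$. In some round, $|\tilde\chi-\chi|\le C/n_0$.

Consider that round. Since
$$\tilde\chi-\chi=\theta^2\big(\operatorname{tr}(\theta-5+M_t)^{-1}-v\big),$$
we have $\sigma-5=\omega_t(v)+O(1/n_0)$. Direct substitution gives
$$LH(\bar h-\tilde h)=a+(M_t+\sigma-5)\tanh a-y.$$
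Hence $|\nabla\Gamma_t(\tanh a)-y|^2\le C/n_0$. Lemma 2.3 and Markov's inequality give $|\tanh a-\hat m|^2\le C/n_0$. Combine this with (5) and let $n_0\to\infty$. ∎

## 5 Covariance bounds along the localization path

### 5.1 Comparison with the inverse TAP Hessian

**Lemma 5.1.** Let $\|W\|,\|W'\|\le3$, not necessarily regular. Suppose $(W,\beta,t,m/\sqrt N)$ and $(W',\beta',t',m'/\sqrt N)$ are within $\delta$ of each other, with $m\in\mathcal K_t$ and $m'\in\mathcal K_{t'}$. Then $\mathsf a_j'\le C_0\mathsf a_j+o_\delta(1)$ for every $j$. Here $C_0$ does not depend on $R$, and $o_\delta(1)\to0$ as $\delta\to0$, uniformly in $N$.

*Proof.* By polynomial approximation, $\Delta$ and $\varphi(M)$ change by $o_\delta(1)$ in operator norm. At fixed $\Delta$ we have $X'-X=X'(D'-D)X$. Splitting $Xe_j$ into a point of the box and a remainder gives $\|(D'-D)Xe_j\|\le\mathsf a_j+2R\delta$.

So $Xe_j$ and $T^\top e_j=e_j+DXe_j$ move by at most $C\mathsf a_j+o_\delta(1)$. Also $\|T'-T\|_F=o_\delta(1)\sqrt N$. These bounds control all three terms of the anomaly. ∎

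By strong convexity, $\hat m/\sqrt N$ is likewise uniformly continuous in $(W,\beta,t,y/\sqrt N)$ on bounded sets. In particular, with high probability the Euler scheme is within $o(\sqrt N)$ of the TAP process.

For symmetric $Q$, write $\nabla^2\hat\Sigma[Q]=\sum_{i,j}Q_{ij}\,\partial_{m_i}\partial_{m_j}\hat\Sigma$.

**Lemma 5.2.** On $\mathcal K_t$, we have $\|\nabla^2\hat\Sigma[Q]\|\le C\|Q\|$. If all anomalies at $(t,m)$ are at most $\eta\le1$, then $\|\nabla^2V(t,m)\|\le C\sqrt\eta+o(1)$. The constant $C$ does not depend on $R$.

*Proof.* Write $\hat\Sigma=(D^{-1}-E)^{-1}$, where $E=\Delta+\frac2N\omega_t'mm^\top$, and put $\tilde T=I+E\hat\Sigma$. Let dots denote derivatives along a unit vector $e$. For a unit vector $\xi$, put $w=\tilde T\xi$ and $z=\hat\Sigma\xi$. Then
$$\xi^\top\ddot{\hat\Sigma}\xi=w^\top\ddot Dw+z^\top\ddot Ez+2(\dot Dw)^\top\tilde TE(\dot Dw)+4(\dot Dw)^\top\tilde T(\dot Ez)+2(\dot Ez)^\top\hat\Sigma(\dot Ez).$$
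Since $\|\dot E\|\le C/\sqrt N$ and $\|\ddot E\|\le C/N$, this is $O(\sum_je_j^2w_j^2+1/N)$. Summing over an orthonormal eigenbasis of $Q$ proves the first claim.

For the second claim, regard $V_0$ as a function of the entries $v_j$ of $D$. It is analytic and $O(N)$ on a polydisc of constant radius, and it is $o(N)$ at real points by Lemma 4.1. By Vitali's theorem, its first and second derivatives along any direction of sup norm one are $o(N)$.

With $J=TB_tT^\top$, direct differentiation gives
$$\partial_{v_j}V_0=\tfrac12J_{jj}+(\text{a term independent of }j),\qquad\partial_{v_i}\partial_{v_j}V_0=X_{ij}J_{ij}+O(1/N).$$
Sandwiching $\mathbf 1\{\lambda<t\}$ between ramps of width $\sqrt\eta$ gives $|J_{jj}-\operatorname{tr}J|\le C\sqrt\eta+o(1)$. The average of $\partial_{v_j}V_0$ over $j$ is $o(1)$. So every first derivative is $O(\sqrt\eta)+o(1)$.

Write $X=X^\flat+X^\sharp$, where $X^\flat$ is $X$ with entries clipped at $\pm R/\sqrt N$. The rows of $X^\sharp$ have norm at most $\eta$, so the Schur test gives $\|X^\sharp\circ J\|\le C\eta$. The remainder $Y=\nabla_v^2V_0-X^\sharp\circ J$ has rows of norm at most $C_R/\sqrt N$.

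A unit eigenvector of $Y$ with eigenvalue $\lambda\ne0$ therefore has sup norm at most $C_R/(|\lambda|\sqrt N)$. Evaluating $Y$ on it gives $|\lambda|\le C\eta+o(1)/\lambda^2$. Hence $\|\nabla_v^2V_0\|\le C\eta+o(1)$. The chain rule for $v_j=1-m_j^2$ now bounds $\nabla_m^2V_0$.

Finally, with $\zeta=Gm$,
$$V-V_0=\frac{\omega_t'\,\langle\zeta,B_t\zeta\rangle/N}{1-2\omega_t'\langle m,\zeta\rangle/N}.$$
The denominator is bounded below by Lemma 2.3(a). We have $\dot\zeta=Ge+T^\top\dot DTm-\dot\omega_tG\zeta$. Differentiating once more shows that $\dot\zeta$ and $\ddot\zeta$ have norm at most $C(1+\|Tm\|_\infty)\le C(1+\eta\sqrt N)$. So the Hessian of $V-V_0$ has norm $O(\eta)+o(1)$. ∎

**Proposition 5.3.** There is $\eta_0>0$, independent of $R$, with the following property. Let $\mathcal G$ be a closed set of pairs $(t,y)$ at which $m(t,y)\in\mathcal K_t$, all anomalies at $m(t,y)$ are at most $\eta_0$, and $\|\Sigma(t,y)\|=o(N)$. Let $\pi(t,y)$ be the probability that (1), started at $(t,y)$, leaves $\mathcal G$ by time $5$. Then on $\mathcal G$,
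$$\|\Sigma(t,y)\|\le1001+e^{o(N)}\pi(t,y).$$

*Proof.* Let $\hat Q=\hat\Sigma B_t\hat\Sigma$. Write $\Gamma_{ijk}$ and $\Gamma_{ijkl}$ for derivatives of $\Gamma_t$, and sum over repeated indices. Both $\nabla^2\operatorname{Tr}(B_t\hat\Sigma)$ and $\hat\Sigma^{-1}\nabla^2\hat\Sigma[\hat Q]\hat\Sigma^{-1}$ have $(i,j)$ entry
$$-\Gamma_{ijab}\hat Q_{ab}+2\Gamma_{ika}\hat\Sigma_{kl}\Gamma_{jlb}\hat Q_{ab}.$$
Differentiating (3) twice in $m$ therefore gives
$$\partial_t\hat\Sigma+\tfrac12\nabla^2\hat\Sigma[\hat Q]+\hat Q=\hat\Sigma\,\nabla^2V\,\hat\Sigma.$$
Put $Q=\Sigma B_t\Sigma$. By (1), the process $\Sigma(t,y_t)-\hat\Sigma(t,m(t,y_t))$ has drift
$$-\hat\Sigma\,\nabla^2V\,\hat\Sigma-(Q-\hat Q)-\tfrac12\nabla^2\hat\Sigma[Q-\hat Q].$$

Let $e(t,y)=\|\Sigma-\hat\Sigma\|$, and let $\tau$ be the exit time from $\mathcal G$, capped at $5$. At time $5$ both matrices equal $D$, and on $\mathcal G$ we have $e\le2N$. Lemma 5.2 gives
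$$e(t,y)\le2N\pi(t,y)+C_1\mathbb E\int_t^\tau\big(\sqrt{\eta_0}+e+e^2\big)(s,y_s)\,ds.$$

Set $\ell(t)=\sqrt{\eta_0}\,(e^{2C_1(5-t)}-1)$, and choose $\eta_0$ so that $\ell\le1$. Let $d=(e-\ell)_+$ and $K=C_1(2+\sup_{\mathcal G}e)=o(N)$. Then $C_1(\sqrt{\eta_0}+e+e^2)\le-\ell'+Kd$, so
$$d(t,y)\le2N\pi(t,y)+K\,\mathbb E\int_t^\tau d(s,y_s)\,ds.$$
The Markov property gives $\mathbb E[\pi(s,y_s);s<\tau]\le\pi(t,y)$. Iterating yields $d\le2Ne^{5K}\pi$. Since $\|\hat\Sigma\|\le1000$, the claim follows. ∎

### 5.2 Proof of Proposition 2.5

Call $(t,y)$ *good* if $y\in\mathbb B_t(2)$ and all anomalies at $\hat m(t,y)$ are at most $2C_0\eta$. Let $p(t,y)$ be the probability that the TAP process started there ever visits a point that is not good. The hypothesis and Lemma 5.1 give $p(0,0)\le1/8$.

Let $\mathcal S(\theta,\delta)$ be the set of $(t,y)$ such that $y$ is within $\delta\sqrt N$ of some $y'$ with $p(t,y')\le\theta$. This set is closed, because $p$ is lower semicontinuous. Fix $\eta=\eta_0/(4C_0^2)$, take $\delta$ small in terms of $R$, and put $\mathcal G=\mathcal S(1/2,\delta)$.

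We use Borell's inequality. If a set of Brownian paths has probability at least $1/2$, then all but $e^{-s^2/2}$ of the paths are within Cameron–Martin distance $s$ of it. By Grönwall's inequality, such a shift moves the TAP process by at most $Cs$.

*Step 1: the mean.* We claim that on $\mathcal G$,
$$\sup_{\|\xi\|=1}\mathbb E_{\mu_{t,y}}\langle\xi,x-\hat m(t,y)\rangle^2=o(N).\tag{6}$$

In the mixing case, apply Lemma 4.2 with $f=1$ and with $f^2=1+\langle\xi,x-m\rangle/(4\sqrt N)$. The two means differ by $\Sigma\xi/(4\sqrt N)$, which proves (6).

Suppose instead that (U$_\varepsilon$) holds, and let $\varepsilon\to0$ along with $1/k$. By Borell's inequality, the TAP process started in $\mathcal G$ stays in the balls $\mathbb B_t(3)$ with probability $1-o(1)$. So (4) gives $u\ge\hat u-o(N)$ on $\mathcal G$. By Lemma 2.3(b), $u\le\hat u+o(N)$ on $\mathbb B_t(4)$. For $|s|\le\varepsilon_0\sqrt N$, it follows that
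$$\log\mathbb E_{\mu_{t,y}}e^{s\langle\xi,x-\hat m\rangle}\le500s^2+o(N).$$
A Chernoff bound proves (6).

By (6), Lemma 2.3(b) and Lemma 5.1, the set $\mathcal G$ satisfies the hypotheses of Proposition 5.3.

*Step 2: tracking.* For a small constant $c_0$, any $\theta\le1/2$ and any fixed $\delta'\le\delta$, we claim:

$(*)$ Localization started in $\mathcal S(\theta/2,c_0\delta')$ leaves $\mathcal S(\theta,\delta')$ with probability at most $e^{-c_0^2\delta'^2N/2}$.

Start the TAP process at a nearby point where $p\le\theta/2$. By Doob's maximal inequality, it keeps $p\le\theta$ with probability at least $1/2$. Outside an event of the stated probability, the noise in (1) is within Cameron–Martin distance $c_0\delta'\sqrt N$ of a noise with this property.

While localization is in $\mathcal G$, its drift is $B_t\hat m+o(\sqrt N)$ by (6). Grönwall's inequality keeps the two paths within $(Cc_0\delta'+o(1))\sqrt N<\delta'\sqrt N$ of each other. This proves $(*)$.

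Apply $(*)$ with $(\theta,\delta')=(1/2,\delta)$. For large $k$, Proposition 5.3 gives $\|\Sigma\|\le L_0:=1002$ on $\mathcal G'=\mathcal S(1/4,c_0\delta)$. Applying $(*)$ with $(1/4,c_0\delta)$ shows that localization from $(0,0)$ leaves $\mathcal G'$ with probability at most $e^{-cN}$.

*Step 3: variance.* Let $\tau$ be the exit time from $\mathcal G'$. By (1), $e^{L_0t}\operatorname{Var}_{\mu_t}(f)$ is a submartingale until $\tau$. The Efron–Stein inequality for the product measure $\mu_5$ gives
$$\operatorname{Var}_{\mu_0}(f)\le e^{5L_0}\Big(\mathcal E_{\mu_0}(f)+\mathbb E\big[\mu_\tau(f^2);\tau<5\big]\Big).\tag{7}$$
This proves part (a).

For part (b), normalize $f$ to have mean zero and variance one. We may assume $\mathcal E_{\mu_0}(f)\le1$. The last term of (7) is the probability that $\tau<5$ when the hidden sample is drawn from $f^2\mu_0$.

Under that law, the posterior is $\nu_t=f^2\mu_t/\mu_t(f^2)$, and $y_t$ has drift $B_t\mathbb E_{\nu_t}x$. The ratio $\mathcal E_{\mu_t}(f)/\mu_t(f^2)$ has expectation at most $1$. So with high probability it exceeds $N/k$ only on a set of times of measure $o(1)$.

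At all other times before $\tau$, Lemma 4.2 gives $\mathbb E_{\nu_t}x=\hat m+o(\sqrt N)$. The proof of $(*)$ then shows that the last term of (7) is $o(1)$, uniformly in $f$. Hence $\mathcal E_{\mu_0}(f)\ge e^{-5L_0}/2$. ∎

## 6 Lower bounds for the TAP Hessian

We prove Lemma 2.3.

### 6.1 The Onsager term

The Stieltjes transform of the semicircle law gives $\kappa_0=(1-\beta v)^2/v$ and $\omega_0=\beta^2v-2\beta$. By its definition, $\omega_t$ increases with $t$ and decreases with $\beta$. It solves
$$\int\frac{\omega+\beta(\lambda-t)_+}{1+v(\omega+\beta(\lambda-t)_+)}\,\rho(d\lambda)=0.$$
The denominators are at least $(1-\beta)^2$, so the implicit function theorem gives the analytic extension used above.

Let $\mathsf G_t(\lambda)=(\kappa_t+\beta(\lambda-t)_+)^{-1}$. Then $\omega_t'=v^{-2}-1/\int\mathsf G_t^2\,d\rho$. The difference $\mathsf G_t-\mathsf G_0$ has integral zero and changes sign once, from negative to positive. Since $\mathsf G_t+\mathsf G_0$ is decreasing, $v^2\le\int\mathsf G_t^2\le\int\mathsf G_0^2$. Hence
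$$0\le\omega_t'\le\beta^2.$$

Put $w_t=\omega_t-\omega_0$. Differentiating in $t$ gives
$$\partial_tw_t=\beta\Big(1-\frac{\alpha(t)}{\kappa_t^2\int\mathsf G_t^2}\Big)\ge\beta\Big(1-\frac{\alpha(t)}{((1-\beta v)^2+vw_t)^2}\Big).\tag{8}$$
We claim that
$$w_t\ge0.8\beta t\qquad\text{if }0.764\le\beta\le0.783\text{ and }q\ge\bar q_t.\tag{9}$$

Let $l(s)=(1-\beta v)^2+0.8\beta vs$. By (8), the bound $w_s\ge0.8\beta s$ holds for small $s$. Suppose it holds on $[0,t']$, where $t'\le t$. Since $(1-\beta v)^2\ge4\beta(1-\beta)q\ge0.8\beta vt'$, we have $l(s)^2\ge l(t')^2s/t'$ for $s\le t'$.

Next, using $q\ge0.055+t'$,
$$l(t')\ge(0.217+0.783q)^2+0.611(1-q)t'\ge0.0676+0.98t'.$$
The weighted AM–GM inequality $(a+b)^2\ge(4a)^{1/2}(4b/3)^{3/2}$ gives $l(t')^2\ge0.776\,t'^{3/2}$. Therefore
$$\int_0^{t'}\frac{\alpha(s)}{l(s)^2}\,ds\le\frac4{9\pi}\cdot\frac{t'^{5/2}}{l(t')^2}<0.19\,t'.$$
By (8), $w_{t'}>0.8\beta t'$. Continuity proves (9).

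### 6.2 Convexity

For $t\le0.945$ and $q\le\bar q_t$, monotonicity and (9) at $\beta=0.783$ give
$$1+\omega_t(v)\ge0.217^2-0.783^2\,\bar q_t+0.8\cdot0.783\,t\ge0.0133.$$
Monotonicity in $t$ covers later times.

Cauchy–Schwarz gives $D^{-1}-I\succeq mm^\top/(Nv)$. Also $(2\beta^2-1/v)q\le(0.783\sqrt2-1)^2<0.0116$. Hence $\nabla^2\Gamma_t\succeq0.0133-0.0116$, which proves (a).

### 6.3 Excluding distant states

Let
$$g_\beta(q)=\frac{\operatorname{arctanh}\sqrt q}{\sqrt q}+\beta^2(1-q)-2\beta,$$
so that $\phi_\beta'(u)=-u\,g_\beta(u^2)$. The function $s\mapsto\sqrt s\operatorname{arctanh}\sqrt s$ is convex, and $M_t\succeq0$. Regarding $w_t$ as a function of $q$, we get
$$\langle\nabla\Gamma_t(m),m\rangle\ge Nq\,(g_\beta+w_t),\qquad\Gamma_t(m)-\Gamma_t(0)\ge\frac N2\int_0^q(g_\beta+w_t).$$

We show that whenever $q\ge\bar q_t$, at least one of the following holds:
$$\text{(I)}\ \ \sqrt q\,(g_\beta+w_t)>r(t),\qquad\qquad\text{(II)}\ \ \frac1{2\sqrt q}\int_0^q(g_\beta+w_t)>r(t).$$
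In the mixing case, we show that (I) always holds.

By compactness, the same is then true for $q\ge\bar q_t-\varepsilon_0$, with $r(t)+4\varepsilon_0$ on the right. Inequality (I) excludes $\nabla\Gamma_t(m)\in\mathbb B_t(4)$. Inequality (II) shows that $m$ has a worse value than $0$. Since a maximizer over the cube is a critical point, this proves (b) and (c).

At $t=0$, (II) follows from $\beta<\beta_{\rm samp}$, and (I) follows from $\beta<\beta_{\rm mix}$. Let $t>0$. Since $g_\beta+w_t$ decreases with $\beta$, we may set $\beta$ equal to the relevant threshold. Put
$$\xi=t/q,\qquad\varrho=\frac{r(t)}{t\sqrt q},\qquad\text{so that}\quad\varrho^2=0.0665\sqrt{\xi/q}+0.17\xi.$$
AM–GM gives $r(t)\le0.51\,t\sqrt{\bar q_t}$, so $\varrho\le0.51$. Inequality (I) says that $(g_\beta+w_t)/t>\varrho$. By (9), it holds whenever $g_\beta(q)\ge0$. This settles the mixing case.

Now let $\beta=\beta_{\rm samp}\in[0.782,0.783]$. The power series of $\operatorname{arctanh}$ gives
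$$g_\beta(q)\ge0.047-0.2798q+q^2/5+q^3/7.$$
This cubic is positive on $[0,0.2]$ and at least $-0.06q$ on $[0,1]$. So we may assume $q\ge0.2$.

*The case $\xi\ge0.2$.* Here $\varrho\le\min(0.51,\,0.21+0.55\xi)$, while $(g_\beta+w_t)/t\ge0.625-0.06/\xi$. The latter exceeds $0.21+0.55\xi$ on $[0.2,0.55]$, and exceeds $0.51$ for larger $\xi$. So (I) holds.

*The case $\xi\le0.2$.* By (8), $w_t\ge\beta\big(t-\frac4{15\pi}t^{5/2}(1-\beta v)^{-4}\big)$. Integrating in $q$ gives
$$\int_0^qw_t\ge\beta t\,(q-3.55\,t^{3/2})\ge\beta tq\,(1-0.32\sqrt q).$$
Also $\int_0^qg_\beta\ge0$, by the definition of $\beta_{\rm samp}$. So (II) follows from
$$0.391\,(1-0.32\sqrt q)>\big(0.03/\sqrt q+0.034\big)^{1/2}\ge\varrho.$$
In the first inequality, the left side is linear in $\sqrt q$ and the right side is convex in $\sqrt q$. It holds at $q=0.2$ and at $q=1$, and hence in between. ∎

## Appendix A: Estimates for GOE matrices

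### A.1 Proof of Lemma 2.7

*Parts (a) and (b).* Let $\Theta(D_1,\dots,D_\ell)$ be $\operatorname{Tr}(D_1W\cdots D_\ell W)$ minus its GOE expectation. It is multilinear, and Wick's formula evaluates it in polynomial time.

Clip the eigenvalues of $W$ to $[-3,3]$. The trace becomes an $O(1)$-Lipschitz function of the underlying standard Gaussians, and its mean changes by $o(1)$. Take a union bound over diagonals with entries in $\{0,\pm1\}$. For $s\ge N^{0.6}$, this gives
$$\Pr\big[\|W\|\le3,\ \max|\Theta|>s\big]\le e^{-cs^2}.$$
Taking $s=N/k$ proves (a).

For (b), split $[N]$ into $b=\lceil N^{1/(3k)}\rceil$ nearly equal blocks. For each $\ell\le k$, enumerate all tuples in which each $D_i$ is a sign matrix supported on one block. Accept if $|\Theta|\le N^{0.6}$ for all of them. This takes time $\exp(O(N/b))$, and it accepts a GOE matrix with high probability. By multilinearity, acceptance implies $|\Theta|\le b^kN^{0.6}=o(N)$ for all diagonals of norm at most one.

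*Part (c).* Condition on eigenvalues satisfying (R1). The eigenvectors are then Haar distributed. Fix a small $\delta>0$ and put $n=\lceil\delta^4N\rceil$.

For fixed $(\beta,t,m)$, let $p_m$ be the product measure with mean $m$. Given $x^1,\dots,x^n$, let $U$ be the matrix with columns $x^i-m$. Let $\tilde U$ be a nearest matrix, in Frobenius norm, with $\tilde U^\top\tilde U=vNI$. Define
$$Y=\mathbb E_{x^i\sim p_m}\exp\big(-\tfrac12\operatorname{Tr}\tilde U^\top M_t\tilde U\big).$$

In the eigenbasis of $W$, the matrix $\tilde U$ is $\sqrt{vN}$ times a Haar frame. Realize this frame as the polar factor of a standard Gaussian $N\times n$ matrix $\Xi$. The singular values of $\Xi/\sqrt N$ are independent of the frame, and they lie within $2\delta^2$ of $1$ with probability at least $1/2$. Hence, by (2),
$$\mathbb EY\le2e^{C\delta^2nN+v\omega_tnN/2}\,\mathbb E\,e^{-\frac v2\operatorname{Tr}\Xi^\top(M_t+\omega_t)\Xi}\le\exp\Big(\frac{nN}2\Big[\int_0^v\omega_t+C\delta^2+C/k\Big]\Big).$$
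Take $k\ge1/\delta$. Apply Markov's inequality and a union bound over a grid of mesh $N^{-2}$ in $(\beta,t,m)$. Except with probability $e^{-cN^2}$, every grid point satisfies
$$\log Y\le\frac{nN}2\int_0^v\omega_t+C\delta nN.\tag{10}$$

We show that (10) implies (U$_\varepsilon$). Run isotropic stochastic localization on $\mu_{t,y}$ for a uniformly random time in $[0,\delta]$. The expected relative entropy to $\mu_{t,y}$ is at most $\delta N/4$. The trace of the covariance has drift $-\|\operatorname{Cov}\|_F^2$, so $\mathbb E\|\operatorname{Cov}\|_F^2\le N/\delta$. Hence some measure $\nu$ has
$$\mathrm{KL}(\nu\|\mu_{t,y})\le\delta N,\qquad\|\operatorname{Cov}\nu\|_F^2\le4N/\delta.$$

Let $m$ be the mean of $\nu$. Rounding $(\beta,t,m)$ toward zero to the grid costs $o(N)$ in what follows. For independent $x^i\sim\nu$,
$$\mathbb E\|U^\top U/N-vI\|_F^2\le\frac{4n^2}{\delta N}+o(n)\le5\delta^3n.$$
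Comparing singular values gives $\mathbb E\|U-\tilde U\|_F^2\le3\delta^{3/2}nN$. The Gibbs variational principle, applied to $Y$ with the measure $\nu^{\otimes n}$, turns (10) into
$$-\mathrm{KL}(\nu\|p_m)-\tfrac12\operatorname{Tr}(M_t\operatorname{Cov}\nu)\le\tfrac N2\int_0^v\omega_t+C\sqrt\delta N.$$
On the other hand, we have the identity
$$u(t,y)-\mathrm{KL}(\nu\|\mu_{t,y})=\langle y,m\rangle-\sum_j\Lambda(m_j)-\tfrac12m^\top M_tm-\mathrm{KL}(\nu\|p_m)-\tfrac12\operatorname{Tr}(M_t\operatorname{Cov}\nu).$$
Together these give (U$_\varepsilon$) for small $\delta$. ∎

*Proof of Corollary 1.5.* With high probability, $W$ is $2k$-regular and satisfies (10). Let $\|W'-W\|_F\le c\sqrt N$. If $W'$ violates (R1), the verifier abstains.

Otherwise, for small $c$, the traces in (R2) move by at most $1/(2k)$, so $W'$ is $k$-regular. The matrix $M_t$ changes by a term of Frobenius norm at most $c\sqrt N$ plus a term of operator norm $O(1/k)$. So $\log Y$ changes by $O(c\delta^{-2}+1/k)\,nN$, and (10) persists with a larger constant. Thus $W'$ satisfies (U$_\varepsilon$) and does not fool the verifier. ∎

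### A.2 Proof of Proposition 2.6

Fix $\eta'>0$, much smaller than $\eta$. With high probability, the localization and TAP processes are uniformly continuous in $t$ on the scale $\sqrt N$. The TAP process is also uniformly continuous in $\beta$. By Lemma 5.1, it therefore suffices to treat finitely many $\beta$ and to bound anomalies at finitely many $t$, provided that $R$ does not depend on these values.

*Step 1: the average anomaly.* We claim that for large $R$, with high probability, $\frac1N\sum_j\mathsf a_j\le\eta'$ for all $m\in\mathcal K_t$. The third term of the anomaly averages to $O(N^{-1/2})$. Lemma 4.1 and a finite net of functions $\varphi$ handle the second term and the diagonal of $X$.

For the off-diagonal entries, replace $M_t$ by $\beta(2-t-W)_+$, with the eigenvalues of $W$ clipped to $[-3,3]$. With high probability, this changes $X$ by $o(1)$ in operator norm. For fixed $m$, the matrix $X$ is now $O(N^{-1/2})$-Lipschitz in Frobenius norm as a function of the underlying Gaussians.

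Its off-diagonal entries are centered, by invariance under sign conjugation. So they are subgaussian at scale $N^{-1/2}$. For large $R$, their Frobenius distance from the box has mean at most $\eta'\sqrt N/4$. It exceeds $\eta'\sqrt N/2$ with probability at most $e^{-cN^2}$. A union bound over a grid in $m$ proves the claim.

*Step 2: every site.* By contiguity, Step 1 also holds in the planted model. By sign symmetry we may take $x=(1,\dots,1)$. Then $y_t=A_tx+A_t^{1/2}z$, with $z$ standard Gaussian.

The anomalies at $\hat m(t,y_t)$ are exchangeable. So for each $j$, the event
$$\{\mathsf a_j\le4\eta',\ \|W\|\le2.5,\ \|z\|\le2\sqrt N\}$$
has probability at least $1/2$. By Gaussian isoperimetry, with probability at least $1-e^{-\delta^2N/2}$ the underlying Gaussian vector is within $\delta\sqrt N$ of this event.

Such a change moves $W$ by $O(\delta)$ and $\hat m$ by $o_\delta(1)\sqrt N$. For small $\delta$, Lemma 5.1 and a union bound give $\max_j\mathsf a_j\le5C_0\eta'$ with high probability. Contiguity transfers this to localization for $W\sim\mathrm{GOE}(N)$.

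*Step 3: the radius.* By Fact 2.2, $\|y_t\|^2/N$ converges to
$$\int\Big(\beta(t-\lambda)_++\frac{\beta^2(t-\lambda)_+^2}{(1-\beta)^2+\beta\lambda}\Big)\rho(d\lambda)\le\frac{4\beta}{15\pi}t^{5/2}+\frac{\beta^{3/2}}{6\pi(1-\beta)}t^3\le r(t)^2.$$
Here we used $\rho(d\lambda)\le\sqrt\lambda\,d\lambda/\pi$, and AM–GM in the denominator. So with high probability, localization stays in $\mathbb B_t(1/2)$.

*Step 4: the TAP process.* Fact 2.2 gives $u(0,0)=N(\beta^2/4-\beta)+o(N)=\hat u(0,0)+o(N)$. Apply (4) along localization, stopped at the time $\tau$ when it leaves $\mathbb B_t(1)$. This gives
$$\mathbb E\int_0^{\tau\wedge5}\|B_t^{1/2}(m-\hat m)\|^2\,dt=o(N).$$
By Grönwall's inequality, the TAP process driven by the same noise stays within $o(\sqrt N)$ of $y_t$ with high probability. Steps 2 and 3 and Lemma 5.1 now show that a trial succeeds with probability $1-o(1)$. ∎
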